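# A DIRECT PROOF THAT GMORTH(k) DOES NOT BREAK DOWN FOR NONSINGULAR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Discretized partial differential equations often give linear systems that are large, sparse and nonsymmetric. Such systems are commonly solved by minimizing the residual over a growing subspace, as in the GCR method [2], the ORTHODIR method [11] and the GMRES method [7]. The first two divide by the squared length of $Ap$, where $p$ is the current direction vector. They therefore *break down* if $p$ vanishes before the solution is reached.

Yun [12] proposed an algorithm for vector and parallel computers called GMORTH($k$). In exact arithmetic it is restarted ORTHODIR, with the updates of the solution postponed to the end of each cycle. His main theorem [12, Theorem 3.1] says that it cannot break down for a nonsingular matrix, definite or not. His proof expands a vector in the power basis of a Krylov subspace, shows by contradiction that one coefficient is nonzero, and then uses the minimization property. The shortest earlier argument known to us is the standard one through invariant subspaces; see [6, Chapter 2] and Section 4 below.

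The purpose of this note is to replace these arguments by one observation: *the residual and the images of the first $i$ directions are $i+1$ orthogonal vectors in the span of the first $i+1$ directions.* If these vectors are nonzero, the directions must be linearly independent. The same count proves Yun's breakdown criterion for GCR, with or without a preconditioner.

The non-breakdown of ORTHODIR is classical, and the orthogonal vectors just mentioned are also familiar. They underlie the Simpler GMRES method of Walker and Zhou [10] and the studies of its bases in [4, 5]; see the survey [13, §§2.3–2.4]. Our contribution is only to use them as the whole proof.

Throughout, $A$ is a real nonsingular matrix of order $n$, the system is $Ax=b$, and arithmetic is exact. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the Euclidean inner product and norm, and $\langle v_1,\dots,v_m\rangle$ for a span. Stopping tests are assumed to accept a zero residual. We need two elementary facts about nonzero, mutually orthogonal vectors $q_1,\dots,q_m$.

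**(1.a)** For every $v$, the vector $v-\sum_{j=1}^m \frac{(v,q_j)}{(q_j,q_j)}q_j$ is orthogonal to $q_1,\dots,q_m$.

**(1.b)** If $q_1,\dots,q_m\in\langle v_1,\dots,v_m\rangle$, then $v_1,\dots,v_m$ are linearly independent.

The first follows by taking the inner product with each $q_l$. The second holds because the $q_j$ are independent, so that the span has dimension $m$. No result from the references is used in the proofs.

Section 2 treats GCR. Section 3 proves the main theorem and can be read independently of Section 2. Section 4 compares the proof with the earlier ones.

## 2. Breakdown of the preconditioned GCR algorithm

Let $M$ be a nonsingular preconditioner. The choice $M=I$ gives the ordinary GCR algorithm.

**ALGORITHM 1: Preconditioned GCR**

1. Given $x_0$, put $r_0=b-Ax_0$ and $p_0=w_0=M^{-1}r_0$.

For $i=0,1,\dots$, as long as $r_i$ fails the stopping test:

2. $\alpha_i=(r_i,Ap_i)/(Ap_i,Ap_i)$
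3. $x_{i+1}=x_i+\alpha_ip_i$ and $r_{i+1}=r_i-\alpha_iAp_i$
4. $w_{i+1}=M^{-1}r_{i+1}$
5. $p_{i+1}=w_{i+1}-\sum_{j=0}^{i}\frac{(Aw_{i+1},Ap_j)}{(Ap_j,Ap_j)}\,p_j$

When $p_0,\dots,p_i$ are nonzero, the following relations of [2] hold:

**(2.a)** $Ap_0,\dots,Ap_{i+1}$ are mutually orthogonal.

**(2.b)** $r_{i+1}$ is orthogonal to $Ap_0,\dots,Ap_i$.

**(2.c)** $w_j\in\langle p_0,\dots,p_j\rangle$ for $j\le i+1$.

Indeed, (2.a) follows by induction from (1.a), after multiplying step 5 by $A$. In (2.b), orthogonality to $Ap_i$ comes from the choice of $\alpha_i$. Orthogonality to the earlier vectors is inherited from $r_i$, by (2.a). Relation (2.c) restates steps 1 and 5.

The next theorem contains Theorems 2.1, 2.3, 2.5 and 2.6 of [12]. Part (a) is the usual observation, found also in [3, Lemma 2.1] and [8, Remark 1].

**THEOREM 2.1.** *Let $A$ and $M$ be nonsingular, and let Algorithm 1 produce nonzero directions $p_0,\dots,p_i$.*

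(a) *If $\alpha_i=0$, then $p_{i+1}=0$.*

(b) *If $\alpha_i\ne0$ and $r_{i+1}\neq0$, then $p_0,\dots,p_{i+1}$ are linearly independent. In particular, $p_{i+1}\ne0$.*

*Proof.* (a) Here $w_{i+1}=w_i$, so (2.c) and step 5 put $Ap_{i+1}$ in $\langle Ap_0,\dots,Ap_i\rangle$. By (2.a) it is also orthogonal to this space. Hence $Ap_{i+1}=0$, and so $p_{i+1}=0$.

(b) Part (a) shows that $\alpha_j\ne0$ for $j<i$. Thus $Ap_j=(r_j-r_{j+1})/\alpha_j$ for all $j\le i$. The $i+2$ nonzero orthogonal vectors $Ap_0,\dots,Ap_i,r_{i+1}$ therefore lie in
$$\langle r_0,\dots,r_{i+1}\rangle\subseteq\langle Mp_0,\dots,Mp_{i+1}\rangle ,$$
where the inclusion is (2.c). By (1.b) the vectors $Mp_j$ are independent, and hence so are the $p_j$. ∎

Theorem 2.9 of [12] excludes breakdown when $\|I-MA^{-1}\|_2\le\frac12$. Expanding one square gives the constant $1$ for nonsingular $M$. This extra assumption is automatic when the norm is less than $1$, since $MA^{-1}u=0$ gives $u=(I-MA^{-1})u$.

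**THEOREM 2.2.** *Let $A$ and $M$ be nonsingular with $\|I-MA^{-1}\|_2\le1$. Then Algorithm 1 has $p_i\ne0$ and $\alpha_i>0$ as long as $r_i\ne0$. It stops after at most $n$ iterations.*

*Proof.* Assume that the earlier directions are nonzero and that $r_i\neq0$. Put $u=Aw_i$. Then $r_i=MA^{-1}u$, so $\|u-r_i\|_2^2\le\|u\|_2^2$. Expanding gives
$$2(r_i,u)\ge\|r_i\|_2^2>0 .$$
By step 5 and (2.b), or by step 1 if $i=0$, we have $(r_i,Ap_i)=(r_i,u)$. Hence $p_i\neq0$ and $\alpha_i>0$. Finally, (2.a) allows at most $n$ nonzero directions. ∎

The displayed inequality says that $AM^{-1}$ has a positive definite symmetric part, which is the setting of [2]. Related criteria, with $\|Aw_i-r_i\|_2$ measured against $\|r_i\|_2$, are used for variable preconditioning in [1, 9].

**EXAMPLE 2.3.** The constant $1$ cannot be increased. Take the matrix
$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$
of [12, Example 2.10], and let $M=tI$ with $t>0$. Then $\|I-MA^{-1}\|_2=\sqrt{1+t^2}$, which is arbitrarily close to $1$. For every $r_0\ne0$ we have $(r_0,Ap_0)=0$. Hence $r_1=r_0\neq0$, while $p_1=0$.

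## 3. The GMORTH(k) algorithm

We write out the vectors defined in one cycle of GMORTH($k$). The implementation in [12] obtains $Ap_{i+1}$ and $\|r_i\|_2$ by recurrences, and it forms $x_i$ only at the end of the cycle. In exact arithmetic it produces the same quantities.

**ALGORITHM 2: GMORTH($k$)**

1. Given $x_0$, put $p_1=r_0=b-Ax_0$. Stop if this vector is zero.

For $i=1,\dots,k$:

2. $\alpha_i=(r_0,Ap_i)/(Ap_i,Ap_i)$
3. $x_i=x_0+\sum_{j=1}^i\alpha_jp_j$ and $r_i=r_0-\sum_{j=1}^i\alpha_jAp_j$. Stop if $r_i$ passes the test. Otherwise, if $i=k$, restart from $x_k$.
4. $p_{i+1}=Ap_i-\sum_{j=1}^ih_{ji}p_j$, where $h_{ji}=(A^2p_i,Ap_j)/(Ap_j,Ap_j)$

In the statements below, $p_{i+1}$ means the vector given by the formula in step 4, even if the cycle ends before computing it. We now prove [12, Theorem 3.1], with linear independence added to its conclusion.

**THEOREM 3.1.** *Let $A$ be nonsingular. If $p_1,\dots,p_i$ and $r_i$ are nonzero in a cycle of Algorithm 2, then $p_1,\dots,p_{i+1}$ are linearly independent. In particular, $p_{i+1}\neq0$, and GMORTH($k$) does not break down.*

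*Proof.* The $i+1$ nonzero vectors
$$Ap_1,\ \dots,\ Ap_i,\ r_i$$
are mutually orthogonal: apply (1.a) successively with $v=A^2p_1,\dots,A^2p_{i-1}$, and then with $v=r_0$. They all lie in $\langle p_1,\dots,p_{i+1}\rangle$: this is step 4 for each $Ap_j$, and then step 3 for $r_i$, since $r_0=p_1$. So $p_1,\dots,p_{i+1}$ are independent by (1.b). ∎

Keeping the lengths of the orthogonal vectors turns the count into an identity. This is not needed for Theorem 3.1. It is of the same kind as the relations between residual norms and Krylov bases in [5].

**THEOREM 3.2.** *Let $A$ be nonsingular, let $p_1,\dots,p_i$ be nonzero directions in a cycle of Algorithm 2, and put $P=[p_1,\dots,p_{i+1}]$. Then*
$$\det(P^TP)=\|r_i\|_2^2\prod_{j=1}^i\|Ap_j\|_2^2 .$$

*Proof.* By steps 1 and 4, $[r_0,Ap_1,\dots,Ap_i]=PU$, where $U$ is upper triangular with unit diagonal. Subtracting multiples of the other columns from the first replaces $r_0$ by $r_i$. Hence $[r_i,Ap_1,\dots,Ap_i]=PT$ with $\det T=1$. These columns are mutually orthogonal by (1.a), as above. So $T^TP^TPT$ is diagonal, with their squared lengths as its entries. Take determinants. ∎

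**EXAMPLE 3.3.** Take $A$ from Example 2.3, with $b=(1,1)^T$ and $x_0=0$. Then $\alpha_1=0$ and $r_1=r_0$, the situation in which GCR fails. For $k\ge2$, Algorithm 2 continues with $p_2=(1,-1)^T$ and $\alpha_2=-1$, and it reaches the solution $x_2=(-1,1)^T$. For $k=1$ it repeats the same cycle forever. Thus freedom from breakdown does not imply convergence of the restarted method.

## 4. Comparison with earlier proofs

In our notation, the standard argument for $p_{i+1}\neq0$ runs as follows.

1. Suppose that $p_{i+1}=0$. Then $V=\langle p_1,\dots,p_i\rangle$ is invariant under $A$.
2. The restriction of $A$ to $V$ is injective, hence surjective, so $AV=V$.
3. Therefore $r_0\in AV$.
4. Since $r_i$ is the component of $r_0$ orthogonal to $AV$, it is zero, a contradiction.

This already avoids the power basis and the coefficient argument of [12]. It rests on the same two inputs as our proof, namely the recurrence and the orthogonality relations.

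The proof of Theorem 3.1 passes from these inputs to the conclusion by the single count (1.b). It needs no contradiction, no invariant subspace, and no passage from injectivity to surjectivity. It also makes no use of the minimization property or of Krylov subspaces. Both proofs are short and both use finite dimensionality once, so the saving over the standard argument is modest. The direct count has the further advantages that it gives the independence of the directions at once, that it also proves Theorem 2.1(b), and that it refines to the identity of Theorem 3.2.
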